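# Minimax limits of concentration estimation in decomposable Gaussian graphical models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wiesel, Eldar and Hero derived the minimum variance unbiased estimator (MVUE) of the concentration matrix in a decomposable Gaussian graphical model, and showed that biased estimators improve on it. We determine how large the improvement can be in worst case normalized mean-squared error, with no restriction on the eigenvalues. Let the graph, with a loop at each node, have $|E|$ edges, maximal degree $\Delta$ and spectral radius $\lambda$. For $n\ge10\lambda$ samples, no estimator improves on the MVUE by more than a factor $1+O(\sqrt{\Delta/n})$, or by more than a factor $O(|E|^{1/6})$. A new estimator attains both orders on a star with $n\asymp|E|^{2/3}$, where the closed form estimators of Wiesel et al. gain at most a constant. These results follow from minimax bounds that involve a degree-truncated spectral radius and hold for every decomposable graph. The bounds match up to constants when $n\ge\lambda^{4/3}$. They match for all $n$ in banded models, arrow models and models with bounded clique size.

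## I. Introduction

A known conditional independence graph makes it possible to estimate a large concentration (inverse covariance) matrix from few samples. Decomposable graphs are especially convenient, since estimation reduces to computations on the cliques [2]. For these graphs, Wiesel, Eldar and Hero [1] found the MVUE in closed form. They proved that it dominates the maximum likelihood estimator (MLE) in mean-squared error (MSE), and that a biased estimator dominates it in turn. They also proposed shrinkage tuned by Stein's unbiased risk estimate (SURE), and a positive part correction. Their experiments report the normalized MSE, $\mathbb E\|\hat K-K\|^2/\|K\|^2$. Their results leave open how much further this error can be reduced.

Other improved estimators include Bayes rules for decomposable models [3] and linear shrinkage for the saturated model [4]. Minimax rates are known for sparse and bandable concentration matrices with a bounded condition number [5]–[7]. That assumption excludes hubs whose conditional variance is much smaller than that of their neighbors, and such hubs turn out to govern the normalized MSE. Without eigenvalue assumptions, Devroye, Mehrabian and Reddad [8] found the minimax rate for a known graph in total variation. It depends only on the numbers of nodes and edges. Eldan [9] showed that, in the saturated model, even a single entry requires a sample size proportional to the dimension.

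In this paper, we bound the minimax normalized MSE $\mathcal R^*$ over the entire model. For every decomposable graph and every $n$, we prove
$$
\min\Big\{1,\frac{\lambda_n}{n}+\frac{\kappa}{n^2}\Big\}\;\lesssim\;\mathcal R^*\;\lesssim\;\min\Big\{1,\frac{\lambda_n}{n}+\frac{\lambda^2}{n^2}\Big\}.\tag{1}
$$
Here $\lambda_n$ is the largest spectral radius of a weighted subgraph with degrees at most $n$, and $\kappa\le\lambda^2$ is the size of the largest arrow pattern in the graph. For $n\ge10\lambda$, the worst case error of the MVUE has order $\lambda/n$. In that range we show that the largest possible gain over the MVUE has order $|E|^{1/6}$. If $\Delta=o(n)$, the MVUE is asymptotically minimax, including the constant.

Several ingredients are classical. The lower bounds use conjugate priors and Assouad's method [10]. For a single hub, the term $\kappa/n^2$ is of the same type as the rate for estimating signal strength in regression [11]. Our estimator builds on truncated series estimation over ellipsoids [12]. The difficulty here is that there is one ellipsoid per node, and these ellipsoids are unknown and overlapping. We control them jointly by a spectral inequality for decomposable matrices (Lemma 2).

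The paper is organized as follows. Section II defines the model and the problem, and Section III analyzes the MVUE. Section IV gives the lower bounds, and Section V the new estimator. Section VI determines the possible gain over the MVUE, and Section VII concludes.

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. The submatrix of $M$ with rows $F$ and columns $F'$ is $M_{F,F'}$, and $M_F=M_{F,F}$. The matrix $[M_F^{-1}]^0$ is the inverse of $M_F$ padded with zeros. The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ are absolute.

## II. Minimax estimation in graphical models

### A. Decomposable Gaussian graphical models

Let $\mathcal G$ be a decomposable graph on $\{1,\dots,p\}$. As in [1], its edge set $E$ includes all loops. Let $\mathcal K$ be the set of positive definite matrices that vanish outside $E$. We observe $n$ independent copies $x[1],\dots,x[n]$ of $x\sim\mathcal N(0,\Sigma)$, where $K=\Sigma^{-1}\in\mathcal K$.

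Take a perfect sequence of cliques $\mathcal C_k$ with separators $\mathcal S_k$, and number the nodes in order of first appearance. Let $\mathrm{pa}(j)$ and $\mathrm{ch}(j)$ be the neighbors of $j$ that precede and follow it, and let $\mathrm{fa}(j)=\mathrm{pa}(j)\cup\{j\}$. Each $\mathrm{fa}(j)$ is complete. For any set function $f$ with $f(\emptyset)=0$, telescoping within each clique gives
$$
\sum_k f(\mathcal C_k)-\sum_{k\ge2}f(\mathcal S_k)=\sum_j\big[f(\mathrm{fa}(j))-f(\mathrm{pa}(j))\big].\tag{2}
$$

The regression of $x_j$ on $x_1,\dots,x_{j-1}$ has a coefficient vector $\beta_j$ supported on $\mathrm{pa}(j)$ [2]. Let $1/\omega_j$ be its residual variance, and let $L$ be the lower triangular matrix with rows $l_j=\sqrt{\omega_j}(e_j-\beta_j)$. Then
$$
K=L^TL=\sum_j l_jl_j^T,\qquad w_a:=K_{aa}=\sum_jL_{ja}^2,\qquad\|w\|\le\|K\|.
$$
Conversely, every invertible $L$ with this support gives a matrix in $\mathcal K$.

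Put $P_j=[\Sigma_{\mathrm{pa}(j)}^{-1}]^0$, so that $P_j+l_jl_j^T=[\Sigma_{\mathrm{fa}(j)}^{-1}]^0$. Since $[\Sigma_F^{-1}]^0$ increases with $F$,
$$
P_j\preceq\sum_{i<j}l_il_i^T,\qquad P_j+l_jl_j^T\preceq K.\tag{3}
$$

For $n\ge\max_k|\mathcal C_k|$, replacing $\Sigma$ by $S=\sum_ix[i]x[i]^T$ in the regression of $x_j$ on $x_{\mathrm{pa}(j)}$ turns $P_j$ and $l_j$ into statistics $Q_j$ and $r_j$. Let $\nu_j=n-|\mathrm{pa}(j)|$. By standard regression theory [13], conditionally on the samples of $x_1,\dots,x_{j-1}$,
$$
r_j=\frac{l_j+g_j}{\chi_j},\qquad g_j\sim\mathcal N(0,Q_j),\quad\chi_j^2\sim\chi^2_{\nu_j},\tag{4}
$$
with $g_j$ and $\chi_j$ independent. For $\nu_j>3$, the inverse Wishart moments are
$$
\mathbb EQ_j=\frac{P_j}{\nu_j-1},\qquad\mathbb E[Q_j]_{aa}^2=\frac{[P_j]_{aa}^2}{(\nu_j-1)(\nu_j-3)}.\tag{5}
$$

### B. Problem formulation

The worst case normalized MSE and its minimax value are
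$$
\mathcal R(\hat K)=\sup_{K\in\mathcal K}\frac{\mathbb E\|\hat K-K\|^2}{\|K\|^2},\qquad\mathcal R^*=\inf_{\hat K}\mathcal R(\hat K).
$$
The zero estimator shows that $\mathcal R^*\le1$.

Let $A$ be the adjacency matrix, with unit diagonal. We use five graph parameters.

- $c$ is the largest clique size.
- $\Delta$ is the largest row sum of $A$.
- $\lambda$ is the largest eigenvalue of $A$.
- $\lambda_n$ is the maximum of $\|T\|_2$ over *feasible* $T$, meaning symmetric $T$ with $0\le T_{ab}\le A_{ab}$ and all row sums at most $n$.
- $\kappa$ is the maximum of $|H||J|$ over disjoint sets $H,J$ such that $H$ is complete and every node of $H$ is adjacent to every node of $J$.

The definitions give
$$
c\le\lambda\le\Delta\le\lambda^2\le2|E|,\qquad\Delta-1\le\kappa\le\lambda^2,\qquad\min\{c,n\}\le\lambda_n\le\min\{\lambda,n\},
$$
and $\lambda_n=\lambda$ if $\Delta\le n$.

Write $\Delta_n=\min\{\Delta,n\}$. The squared spectral norm of a nonnegative matrix is at most its largest row sum times its largest column sum (Schur's test). Applying this to strictly lower triangular parts yields
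$$
\lambda\le1+2\sqrt{c\Delta},\qquad\lambda_n\le1+2\sqrt{c\Delta_n}.\tag{6}
$$
Finally, suppose $0\le B_{ab}\le A_{ab}$ and all row and column sums of $B$ are at most $n$. Then $(B+B^T)/2$ is feasible, so
$$
\|B\|_2\le2\lambda_n.\tag{7}
$$

## III. Minimum variance unbiased estimation

We first review the estimators of [1]. Define
$$
D=\sum_jr_jr_j^T,\qquad\Phi(K)=2\sum_j\big(\|l_j\|^4+l_j^TP_jl_j+\|l_j\|^2\operatorname{Tr}P_j\big).
$$
By (2), their clique formulas become
$$
\hat K_{\rm MLE}=nD,\qquad\hat K_{\rm MVUE}=\sum_j\big[(\nu_j-2)r_jr_j^T-Q_j\big],
$$
$$
\hat K_{\rm BE}=\hat K_{\rm MVUE}-\frac{I}{\operatorname{Tr}S},\qquad\hat K_{\rm SURE}=\hat K_{\rm MVUE}-\frac{\Phi(D)}{\|D\|^2}D.\tag{8}
$$
The last formula uses that $D^{-1}$ agrees with $S$ on the cliques. The positive part of an estimator is its projection onto the positive semidefinite cone.

**Lemma 1.** *For all $K\in\mathcal K$, $0\le\Phi(K)\le(\lambda+1)\|K\|^2$.*

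The proof is in Appendix C.

**Theorem 1.** *For every decomposable graph and $n\ge c+5$,*
$$
\frac{\lambda+1}{n}\le\mathcal R(\hat K_{\rm MVUE})\le\frac{\lambda+1}{n-c-4}+\frac{2\lambda^2}{(n-c-4)^2}.
$$

*Proof.* Drop the index $j$. By (4), the $j$th summand of the MVUE is $U=\xi(l+g)(l+g)^T-Q$, where $\xi=(\nu-2)/\chi^2$. We have $\mathbb E\xi=1$ and $\mathbb E\xi^2=(\nu-2)/(\nu-4)$. Hence $U$ has conditional mean $ll^T$ given the earlier variables, and the errors of different summands are orthogonal.

The conditional mean of $\|l+g\|^4$ is $(\|l\|^2+\operatorname{Tr}Q)^2+4l^TQl+2\|Q\|^2$. Therefore
$$
\mathbb E\|U-ll^T\|^2=\frac{\mathbb E\big\{2\|l\|^4+2\nu\,l^TQl+2(\nu-2)\|l\|^2\operatorname{Tr}Q+\nu\|Q\|^2+(\nu-2)(\operatorname{Tr}Q)^2\big\}}{\nu-4}.\tag{9}
$$
By (5) and $\nu(\nu-5)\le(\nu-1)(\nu-4)$, the first three terms sum over $j$ to at most $\Phi(K)/(n-c-4)$.

By (5) and Minkowski's inequality, the last two terms contribute at most $2(\operatorname{Tr}P)^2/[(\nu-3)(\nu-4)]$. By (3), $\sum_j(\operatorname{Tr}P_j)^2\le\|Aw\|^2\le\lambda^2\|K\|^2$. Lemma 1 now gives the upper bound.

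For $K=\operatorname{diag}(w)$, the first and third terms of (9) sum to at least $(\|w\|^2+w^TAw)/n$. Taking the supremum over positive $w$ gives the lower bound. ∎

## IV. Lower bounds

For any prior on $\mathcal K$, averaging the definition of $\mathcal R(\hat K)$ shows that
$$
\mathcal R^*\ge\frac{\inf_{\hat K}\mathbb E\|\hat K-K\|^2}{\mathbb E\|K\|^2},\tag{10}
$$
where the expectations include the prior.

### A. The cost of the edges

**Theorem 2.** *For every decomposable graph and $n\ge1$,*
$$
\mathcal R^*\ge\frac{\lambda_n+1}{n+31\sqrt{n\Delta_n}}\ge\frac{\lambda_n}{32n}.
$$

*Proof.* Fix a feasible $T$ and a positive vector $v$. Put $\eta=\frac14\sqrt{\Delta_n/n}$ and $t=\eta T/\Delta_n$. The row sums of $t$, and hence $\|t\|_2$, are at most $\eta\le1/4$.

Draw the entries of $L$ independently. Let $\omega_j=L_{jj}^2$ be gamma with shape $1/\eta$ and mean $v_j$. For $a\in\mathrm{pa}(j)$, let $L_{ja}\sim\mathcal N(0,v_at_{ja})$. Entries with $t_{ja}=0$ are zero and are omitted below.

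*Size of $K$.* The matrix $\mathbb EK$ is diagonal, with entries at most $(1+\eta)v_a$. Put $z_j=\sum_{a\in\mathrm{pa}(j)}t_{ja}v_a$. The variances of the entries of $l_jl_j^T$ sum to at most $\eta v_j^2+2v_jz_j+2z_j^2$. Since $2v^Tz\le\eta\|v\|^2$ and $\|z\|\le\eta\|v\|$,
$$
\mathbb E\|K\|^2\le(1+4\eta+3\eta^2)\|v\|^2\le(1+5\eta)\|v\|^2.
$$

*Size of the data.* Given $L$, the vector $Lx$ is standard normal. Under the joint law, $l_j$ is independent of the samples of $x_1,\dots,x_{j-1}$. Hence
$$
v_j\mathbb Ex_j^2=\frac1{1-\eta}\Big(1+\sum_{a\in\mathrm{pa}(j)}t_{ja}v_a\mathbb Ex_a^2\Big).
$$
By induction, $v_j\mathbb Ex_j^2\le\mu:=1/(1-2\eta)$.

*Posterior variance.* The likelihood is proportional to $\prod_j\omega_j^{n/2}\exp(-l_j^TSl_j/2)$, so the rows of $L$ remain independent under the posterior. Given $\omega_j$, the off-diagonal part of row $j$ is Gaussian. Its precision matrix has diagonal entries $S_{aa}+1/(v_at_{ja})$, and its marginal variances are at least their reciprocals. Integrating this part out leaves a gamma law for $\omega_j$ with shape $1/\eta+n/2$.

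The Bayes MSE is thus the sum over $j$ of the expected posterior variances of the entries of $l_jl_j^T$. Entry $(j,j)$ contributes
$$
\frac{\mathbb E\omega_j^2}{1/\eta+n/2+1}\ge\frac{2v_j^2}{n+3/\eta}.
$$
By independence of $\omega_j$ and $S_{aa}$, and by Jensen's inequality, each of the entries $(j,a)$ and $(a,j)$ contributes at least
$$
\mathbb E\frac{\omega_j}{S_{aa}+1/(v_at_{ja})}\ge\frac{v_jv_a}{n\mu+1/t_{ja}}\ge\frac{T_{ja}v_jv_a}{n\mu+\Delta_n/\eta}.
$$
Since $T_{jj}\le1$, the Bayes MSE is at least $(v^TTv+\|v\|^2)/(n\mu+3\Delta_n/\eta)$. Apply (10), optimize over $v$ and $T$, and use
$$
(1+5\eta)(n\mu+3\Delta_n/\eta)\le n(1+5\eta)(1+52\eta)\le n(1+124\eta).\qquad∎
$$

### B. The cost of the hubs

Many weak dependencies on a group of hubs may be individually undetectable and still change the hub block of $K$ substantially. This gives a second bound.

**Theorem 3.** *For every decomposable graph and $n\ge1$, $\mathcal R^*\gtrsim\min\{1,\kappa/n^2\}$.*

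The proof is in Appendix A.

## V. The rank truncated estimator

### A. Construction and analysis

Fix a node $a$ and let $J=\mathrm{ch}(a)$. The free entries of column $a$ below the diagonal satisfy
$$
K_{J,a}=L_J^TL_{J,a},\qquad\|L_{J,a}\|^2\le w_a.\tag{11}
$$
They therefore lie in an ellipsoid determined by $L_J$. The MVUE incurs variance along every axis of this ellipsoid. We estimate the axes from half of the data and keep only the $n$ longest.

Assume $n\ge8c$, and take two disjoint subsamples of size $h=\lfloor n/2\rfloor$. From each one, form the matrix with rows
$$
\gamma_jr_j,\qquad\gamma_j=\frac1{\mathbb E\chi_j^{-1}}=\frac{\sqrt2\,\Gamma(\nu_j/2)}{\Gamma((\nu_j-1)/2)},
$$
where now $\nu_j=h-|\mathrm{pa}(j)|$. Call these two matrices $L'$ and $L''$. Let $M_a$ be the singular value decomposition of $L'_J$ truncated to its $n$ largest terms, with no truncation if $|J|\le n$. The rank truncated estimator $\hat K_{\rm RT}$ is the symmetric matrix supported on $E$ with
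$$
[\hat K_{\rm RT}]_{J,a}=M_a^TL''_{J,a},\qquad[\hat K_{\rm RT}]_{aa}=\sum_jL'_{ja}L''_{ja}.
$$
It has no tuning parameter. As in [1], projecting it onto the closure of $\mathcal K$ makes it positive semidefinite without increasing its error.

Its analysis rests on the following inequality, proved in Appendix B.

**Lemma 2.** *Let $K\in\mathcal K$ and $n\ge c$. Let $\tau_a$ be the sum of the $n$ largest squared singular values of $L_{\mathrm{ch}(a)}$, or of all of them if there are fewer. Then*
$$
\sum_aw_a\tau_a\le12\lambda_n\|K\|^2.
$$

**Theorem 4.** *For every decomposable graph and $n\ge8c$,*
$$
\mathcal R(\hat K_{\rm RT})\lesssim\frac{\lambda_n}{n}+\frac{\lambda^2}{n^2}.
$$

*Proof.* The errors $N'=L'-L$ and $N''=L''-L$ are independent and identically distributed. By (4), each row has conditional mean zero given the earlier variables. Entries in different rows are therefore uncorrelated.

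Jensen's inequality gives $\gamma_j^2\le\nu_j$, so $\mathbb E(\gamma_j/\chi_j)^2\le\nu_j/(\nu_j-2)$. Also $\nu_j-2\ge h-c-1\ge3n/16$. By (3)–(5),
$$
\mathbb E(N'_{ja})^2\le\frac{2(L_{ja}^2+[P_j]_{aa})}{\nu_j-2}\le\epsilon w_a,\qquad\epsilon=\frac{11}n.\tag{12}
$$
Moreover $N'_{ja}=0$ unless $a\in\mathrm{fa}(j)$.

The error of diagonal entry $a$ is $\sum_j(L_{ja}N'_{ja}+L_{ja}N''_{ja}+N'_{ja}N''_{ja})$. Its second moment is at most $(2\epsilon+\Delta\epsilon^2)w_a^2$. This is within the claimed bound, since $\lambda_n\ge1$ and $\Delta\le\lambda^2$.

By (11), the error below the diagonal in column $a$ is
$$
M_a^TN''_{J,a}+(M_a-L'_J)^TL_{J,a}+(N'_J)^TL_{J,a}.\tag{13}
$$
The first term has mean square at most $\epsilon w_a\mathbb E\|M_a\|^2$. The second has mean square at most $w_a\mathbb E\|M_a\|^2/n$, because each discarded singular value is at most each of the $n$ retained ones.

Now $\|M_a\|$ is the maximum of $\|L'_J\Pi\|$ over orthogonal projections $\Pi$ of rank at most $n$. Hence $\|M_a\|\le\sqrt{\tau_a}+\|N'_J\|$. Lemma 2 and (12) give
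$$
\sum_aw_a\mathbb E\|M_a\|^2\le24\lambda_n\|K\|^2+2\epsilon\sum_aw_a\sum_{j\in\mathrm{ch}(a)}[Aw]_j\le(24\lambda_n+2\epsilon\lambda^2)\|K\|^2.
$$
This controls the first two terms of (13).

The third term has mean square at most $\epsilon w_a\sum_bB_{ba}w_b$, where
$$
B_{ba}=\frac1{w_a}\sum_{j\in\mathrm{ch}(a):\ b\in\mathrm{fa}(j)}L_{ja}^2\quad\text{for }b\in\mathrm{ch}(a),
$$
and $B_{ba}=0$ otherwise. The column sums of $B$ are at most $c$, since $|\mathrm{fa}(j)|\le c$. Its row sums are at most $c$, since $B_{ba}\le1$ and $|\mathrm{pa}(b)|<c$. The third terms therefore sum to at most $\epsilon c\|w\|^2\le\epsilon\lambda_n\|K\|^2$. ∎

### B. Minimax rates

**Corollary 1.** *The bounds (1) hold for every decomposable graph and every $n\ge1$. Their two sides differ by a factor $O(c)$. If $n\ge\lambda^{4/3}$, then $\mathcal R^*\asymp\lambda_n/n$.*

*Proof.* Theorems 2–4 give (1), except for the upper bound when $n<8c$. In that case $\lambda_n/n\ge1/8$ and the zero estimator suffices. The second claim follows from (6) and $\kappa\ge\Delta-1$.

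For the third, it suffices to show $\lambda^2\le n\lambda_n$. If $\Delta\le n$, then $\lambda_n=\lambda\le n$. Otherwise the graph contains a star with $n$ leaves, so $n\lambda_n\ge n^{3/2}\ge\lambda^2$. ∎

Together with (6), this determines the rate at every sample size for the following models from [1].

- *Block diagonal, two coupled blocks and banding.* Here $\Delta\le2c$, also for differential banding. Thus $\mathcal R^*\asymp\min\{1,c/n\}$.
- *Arrow.* Take $k$ global nodes and $m\ge k$ mutually nonadjacent local nodes. Then $\kappa\asymp\lambda^2\asymp km$, and a complete bipartite subgraph gives $\lambda_n^2\ge\min\{k,n\}\min\{m,n\}$. Thus
$$
\mathcal R^*\asymp\min\Big\{1,\frac{\sqrt{k\min\{m,n\}}}{n}+\frac{km}{n^2}\Big\}.
$$
- *Trees.* Here $\lambda_n\asymp\sqrt{\Delta_n}$ and $\lambda^2\asymp\Delta$, which gives four regimes:

| Maximal degree | $\Delta\le n$ | $n\le\Delta\le n^{3/2}$ | $n^{3/2}\le\Delta\le n^2$ | $\Delta\ge n^2$ |
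|---|---|---|---|---|
| Order of $\mathcal R^*$ | $\sqrt\Delta/n$ | $1/\sqrt n$ | $\Delta/n^2$ | $1$ |

In the second regime the minimax rate does not depend on the degree, whereas the error of the MVUE keeps growing like $\sqrt\Delta/n$.

## VI. How far the MVUE can be improved

### A. No estimator gains more than $|E|^{1/6}$

Let $\rho=\mathcal R(\hat K_{\rm MVUE})/\mathcal R^*$ be the largest possible gain. We consider $n\ge10\lambda$, since for $c+5\le n<10\lambda$ Theorem 1 gives $\mathcal R(\hat K_{\rm MVUE})>1/10$.

**Theorem 5.** *For every decomposable graph and $n\ge10\lambda$,*
$$
\rho\le1+O\big(\sqrt{\Delta/n}\big)\qquad\text{and}\qquad\rho\lesssim\lambda^{1/3}\lesssim|E|^{1/6}.
$$
*Along any sequence of decomposable graphs and sample sizes with $\lambda/n\to0$, the gain $\rho$ is bounded if and only if $\lambda/\lambda_n$ is bounded.*

*Proof.* Since $c+4\le5\lambda\le n/2$, Theorem 1 gives
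$$
\frac{\lambda+1}n\le\mathcal R(\hat K_{\rm MVUE})\le\frac{\lambda+1}{n}\Big(1+\frac{18\lambda}n\Big).
$$
If $\Delta\le n$, Theorem 2 yields $\rho\le(1+18\Delta/n)(1+31\sqrt{\Delta/n})$, which implies both bounds.

Suppose $s=\Delta/n>1$. Appendix C shows that
$$
\lambda\le13\lambda_n\sqrt s.\tag{14}
$$
Theorem 2 then gives $\rho\lesssim\sqrt s$. Since $\Delta/2\le\kappa\le n^2$, Theorems 2 and 3 together give
$$
n\mathcal R^*\gtrsim\max\{\lambda/\sqrt s,\ s\}\ge(\lambda/\sqrt s)^{2/3}s^{1/3}=\lambda^{2/3}.
$$
Hence $\rho\lesssim\lambda^{1/3}$.

Finally, Theorems 2 and 4 give $\lambda_n/\lambda\lesssim1/\rho\lesssim\lambda_n/\lambda+\lambda/n$, which proves the last claim. ∎

In particular, if $\Delta=o(n)$, then $\mathcal R^*=(1+o(1))(\lambda+1)/n$ and the MVUE attains this value, however large $p$ is. These statements concern the worst case. They do not exclude larger gains at particular matrices.

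### B. The star attains the bound

**Theorem 6.** *Let $\mathcal G$ be the star with $m$ leaves, and let $n=\lceil m^{2/3}\rceil$. For all sufficiently large $m$,*
$$
\mathcal R(\hat K_{\rm RT})\asymp\mathcal R^*\asymp m^{-1/3}.
$$
*In contrast, each of the four estimators in (8), and the positive part of each, has $\mathcal R\gtrsim m^{-1/6}$. Thus $\rho\asymp|E|^{1/6}\asymp\sqrt{\Delta/n}$.*

*Proof.* Here $\lambda=1+\sqrt m$ and $\lambda_n\asymp\sqrt n$, so Theorems 2 and 4 give the first claim. Theorem 1 then gives the order of $\rho$.

Number the hub first and take $K=\operatorname{diag}(\sqrt m,1,\dots,1)$, for which $\|K\|^2=2m$. Each estimator in (8) has the form
$$
\hat K=\begin{bmatrix}\alpha&u^T\\u&\operatorname{diag}(b)\end{bmatrix}.
$$
For the MVUE, (4) gives $u_j=\xi_jz_j/\sqrt{S_{11}}$. Here the $z_j$ are standard normal, $\xi_j\sim(n-3)/\chi^2_{n-1}$ and $S_{11}\sim\chi^2_n/\sqrt m$, all independent. By Chebyshev's inequality, $\|u\|^2/m^{5/6}\to1$ in probability.

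Lemma 1 gives $0\le\Phi(D)/\|D\|^2\le\lambda+1=o(n)$. So the other three estimators have the same $u$ up to a factor $1+o(1)$. All four have $b\ge0$ for large $m$; for $\hat K_{\rm BE}$ this follows from $[r_j]_j^2\ge1/\operatorname{Tr}S$.

Clearly $\|\hat K-K\|\ge\sqrt2\|u\|$. For the positive part $\hat K_+$, we work on the event $\|u\|\le\sqrt m/4$, whose probability tends to one.

If $\alpha\ge\sqrt m/2$, adding $uu^T/\alpha$ to the lower block makes $\hat K$ positive semidefinite. Hence $\|\hat K_+-\hat K\|\le\|u\|^2/\alpha\le\|u\|/2$.

If $\alpha<\sqrt m/2$, then $\hat K_+=\frac12(\hat K+(\hat K^2)^{1/2})$ gives
$$
[\hat K_+]_{11}\le\tfrac12\big(\alpha+\sqrt{\alpha^2+\|u\|^2}\big)\le\tfrac12\big(\sqrt m+\|u\|\big)\le K_{11}-\|u\|.
$$

In both cases $\|\hat K_+-K\|\ge\|u\|/2$. Squaring, taking expectations and dividing by $2m$ completes the proof. ∎

## VII. Conclusion and future work

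For $n\ge10\lambda$, the worst case normalized MSE of the MVUE can be reduced by at most a factor of order $|E|^{1/6}$, and rank truncation achieves this on a star. When all degrees are $o(n)$, no first order reduction is possible.

The minimax rate remains open in one regime. The terms $\kappa$ and $\lambda^2$ in (1) may differ in order when the cliques are unbounded, and this matters only if $n<\lambda^{4/3}$. We also did not analyze the projection of the MVUE onto the closure of $\mathcal K$, which [1] computes by semidefinite programming. Our lower bounds apply to it, but Theorem 6 does not. It would be interesting to know whether it matches Theorem 4.

## Appendix A: Proof of Theorem 3

Choose $H,J$ with $|H||J|=\kappa$, and put $k=|H|$. If $|J|<120n$ or $k>n/120$, then $\min\{1,\kappa/n^2\}\le120\lambda_n/n$ and Theorem 2 applies. Otherwise, shrink $J$ to size $m=\min\{|J|,\lfloor n^2/k\rfloor\}$. Then
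$$
m\ge120n,\qquad\tfrac12\min\{\kappa,n^2\}\le km\le n^2.
$$

*The prior.* Let $\delta^2=m/(216n^2)$, so that $k\delta^2\le1/216$ and $\delta^2\ge64/m$. Let $Z$ be a symmetric $k\times k$ matrix with independent uniform $\pm\delta$ entries on and above the diagonal, and put $\Theta=(I+Z)^2$. Given $Z$, draw $\beta_j\sim\mathcal N(0,\Theta/m)$ independently for $j\in J$.

Let $x_H\sim\mathcal N(0,I)$. Let $x_j=\sigma(\beta_j^Tx_H+\varepsilon_j)$ for $j\in J$, and $x_j=\sigma\varepsilon_j$ for the remaining nodes, with independent standard normal $\varepsilon_j$. Then $K\in\mathcal K$ and
$$
K_H=I+W,\qquad W=\sum_{j\in J}\beta_j\beta_j^T.
$$
The known scale $\sigma$ does not affect the Bayes MSE for $W$. As $\sigma\to\infty$, all other blocks of $K$ vanish in mean square. By (10), it suffices to bound the Bayes MSE for $W$ divided by $\mathbb E\|I+W\|^2$.

*Estimating $\Theta$.* Flip the sign of $Z_{ab}=Z_{ba}$ to obtain $Z'$ and $\Theta'$. With $\bar Z=(Z+Z')/2$,
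$$
Y:=\Theta-\Theta'=(I+\bar Z)(Z-Z')+(Z-Z')(I+\bar Z).
$$
The columns of $I+\bar Z$ have norm at most $1+\sqrt k\delta\le3/2$, so $\|Y\|^2\le72\delta^2$. Also $|Y_{ab}|$ equals $4\delta$ if $a=b$, and $2\delta(2+Z_{aa}+Z_{bb})$ otherwise. In both cases $|Y_{ab}|\ge2\delta$.

Let $X$ be the $n\times k$ data matrix of $x_H$. Given $Z$ and $X$, the rescaled data columns in $J$ are independent with law $\mathcal N(0,I+X\Theta X^T/m)$. For covariances $\Sigma_1,\Sigma_2\succeq I$, the sum of the two Kullback–Leibler divergences is
$$
\tfrac12\operatorname{Tr}\big[(\Sigma_1-\Sigma_2)\Sigma_2^{-1}(\Sigma_1-\Sigma_2)\Sigma_1^{-1}\big]\le\tfrac12\|\Sigma_1-\Sigma_2\|^2.
$$
Furthermore,
$$
\mathbb E\|XYX^T\|^2=n(n+1)\|Y\|^2+n(\operatorname{Tr}Y)^2\le3n^2\|Y\|^2.
$$
The divergence between the data laws given $Z$ and given $Z'$ is thus at most $108n^2\delta^2/m=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

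Averaged over this pair, any estimator of $\Theta_{ab}$ has MSE at least $\frac14Y_{ab}^2\cdot\frac12\ge\delta^2/2$. Averaging over the other signs and summing over $(a,b)$, every estimator $\hat W$ satisfies $\mathbb E\|\hat W-\Theta\|^2\ge k^2\delta^2/2$.

*Estimating $W$.* Since $\operatorname{Tr}\Theta\le k(1+\sqrt k\delta)^2\le2k$,
$$
\mathbb E\|W-\Theta\|^2=\frac{\mathbb E\{(\operatorname{Tr}\Theta)^2+\|\Theta\|^2\}}m\le\frac{8k^2}m\le\frac{k^2\delta^2}8.
$$
Therefore
$$
\mathbb E\|\hat W-W\|^2\ge\tfrac12\mathbb E\|\hat W-\Theta\|^2-\mathbb E\|W-\Theta\|^2\ge k^2\delta^2/8.
$$
Pairing the signs gives $\mathbb E\operatorname{Tr}Z^4\le3k^3\delta^4\le k$. Hence $\mathbb E\|\Theta\|^2\le8(k+\mathbb E\operatorname{Tr}Z^4)\le16k$ and $\mathbb E\|I+W\|^2\le35k$. We conclude that $\mathcal R^*\ge k\delta^2/280\gtrsim km/n^2$. ∎

## Appendix B: Proof of Lemma 2

We distribute the spectrum of $K$ among the nodes, so that each set $\mathrm{ch}(a)$ receives enough to cover $\tau_a$. We use the elimination forest of sparse factorization [14]. Counting eigenvalues node by node is in the spirit of [15].

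*Step 1: the forest.* Attach each $j$ with $\mathrm{pa}(j)\ne\emptyset$ to the parent $\pi(j)=\max\mathrm{pa}(j)$. Since $\mathrm{pa}(j)$ is complete, $j\in\mathrm{ch}(a)$ implies that $\pi(j)=a$ or $\pi(j)\in\mathrm{ch}(a)$. So the forest path upward from $j$ stays in $\mathrm{ch}(a)$ until it reaches $a$. In particular, every edge between distinct nodes joins an ancestor to a descendant.

Let $F_j$ consist of $j$ and its descendants. Call a set $F$ *closed* if $F_j\subseteq F$ for all $j\in F$. Column $j$ of $L$ is supported on $F_j$, so $K_F=L_F^TL_F$ for every closed $F$.

*Step 2: counting eigenvalues.* Let $\iota(F,s)$ be the number of eigenvalues of $K_F$ exceeding $s$. By interlacing,
$$
\iota_j(s):=\iota(F_j,s)-\iota(F_j\setminus\{j\},s)\in\{0,1\}.
$$
Suppose $F$ is closed and $j\in F$ has no ancestor in $F$. There are no edges between $F_j$ and $F\setminus F_j$. Removing $j$ therefore lowers $\iota(F,s)$ by $\iota_j(s)$, and it leaves a closed set. By induction, $\iota(F,s)=\sum_{j\in F}\iota_j(s)$.

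For a symmetric matrix $M$ with eigenvalues $\mu_i$, define
$$
f_t(M)=\sum_i(\mu_i-t)_+=\max_{0\preceq\Pi\preceq I}\operatorname{Tr}[\Pi(M-tI)].
$$
For closed $F$ and $t\ge0$, we obtain
$$
f_t(K_F)=\sum_{j\in F}\int_t^\infty\iota_j(s)\,ds,\qquad\|K\|^2=\sum_{j=1}^p\int_0^\infty2s\,\iota_j(s)\,ds.\tag{15}
$$

*Step 3: localization.* Fix $a$, and put $J=\mathrm{ch}(a)$, $F=F_a\setminus\{a\}$ and $F'=F\setminus J$. By Step 1, $J\subseteq F$ and both $F$ and $F'$ are closed.

The two diagonal blocks of $L_FL_F^T$ dominate $L_JL_J^T$ and $L_{F'}L_{F'}^T$. Restricting to block diagonal $\Pi$ gives $f_t(K_F)\ge f_t(L_JL_J^T)+f_t(K_{F'})$. By (15), for all $t\ge0$,
$$
\tau_a\le nt+f_t(L_JL_J^T)\le nt+\sum_{j\in J}\int_t^\infty\iota_j(s)\,ds.\tag{16}
$$
For $i\in\mathbb Z$, set
$$
q_{ji}=2^{-i}\int_{2^i}^{2^{i+1}}\iota_j(s)\,ds\in[0,1],\qquad z_{ai}=\sum_{j\in\mathrm{ch}(a)}q_{ji}.
$$
These vanish for large $i$. In (16), take $t=2^{i+1}$ for the largest $i$ with $z_{ai}>n$, or $t=0$ if there is none. This gives
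$$
\tau_a\le2\sum_i2^i\min\{n,z_{ai}\}.\tag{17}
$$

*Step 4: rounding.* Let $b_{ji}$ be independent Bernoulli variables with means $q_{ji}$, and put $y_j=\sup_i2^ib_{ji}$. By (15),
$$
\mathbb E\|y\|^2\le\sum_{j,i}4^iq_{ji}\le\|K\|^2/2.
$$
Let $Y_a$ be the sum of the $n$ largest $y_j$ with $j\in\mathrm{ch}(a)$, and let $Z_{ai}=\sum_{j\in\mathrm{ch}(a)}b_{ji}$. Then
$$
Y_a=\int_0^\infty\min\big\{n,\#\{j\in\mathrm{ch}(a):y_j>s\}\big\}\,ds\ge\sum_i2^{i-1}\min\{n,Z_{ai}\}.
$$
For integers $Z\ge0$, we have $\min\{n,Z\}\ge n(1-(1-1/n)^Z)$. Independence then gives
$$
\mathbb E\min\{n,Z_{ai}\}\ge n(1-e^{-z_{ai}/n})\ge\tfrac12\min\{n,z_{ai}\}.
$$
Together with (17), this shows $\tau_a\le8\,\mathbb EY_a$.

Let $B_{ja}=1$ if $y_j$ is among the terms chosen for $Y_a$, and $B_{ja}=0$ otherwise. The column sums of $B$ are at most $n$, and its row sums are less than $c\le n$. By (7),
$$
\sum_aw_a\tau_a\le8\,\mathbb E\,y^TBw\le16\lambda_n\|w\|\,\mathbb E\|y\|\le12\lambda_n\|K\|^2.\qquad∎
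$$

## Appendix C: Technical inequalities

*Proof of Lemma 1.* Nonnegativity is clear. For symmetric $M$, put $\psi_{ab}(M)=M_{ab}^2+M_{aa}M_{bb}$. For any vector $v$,
$$
\psi_{ab}(M+vv^T)-\psi_{ab}(M)=2v_a^2v_b^2+(v_be_a+v_ae_b)^TM(v_be_a+v_ae_b).
$$
Taking $M=P_j$ and $v=l_j$, and summing over $a,b,j$, gives $\Phi(K)$. These increments vanish unless $a,b\in\mathrm{fa}(j)$, so only pairs with $A_{ab}=1$ contribute.

The increment is increasing in $M$. By (3), we may replace $P_j$ with $\sum_{i<j}l_il_i^T$, after which the sum over $j$ telescopes:
$$
\Phi(K)\le\sum_{a,b}A_{ab}\psi_{ab}(K)=\|K\|^2+w^TAw\le(\lambda+1)\|K\|^2.\qquad∎
$$

*Proof of (14).* Here $\Delta>n\ge c$. Let $B$ be the strictly lower triangular part of $A$, and choose nonnegative unit vectors $u,v$ with $u^TBv=\|B\|_2$.

Keep each row of $B$ independently with probability $\theta=n/(2\Delta)$, and zero the others. Then zero every column that still has more than $n$ ones, and call the result $B'$. By Markov's inequality, each nonzero entry of $B$ survives with probability at least $\theta/2$.

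Let $u'$ be the restriction of $u$ to the kept rows. By (7),
$$
\tfrac\theta2\|B\|_2\le\mathbb E\,(u')^TB'v\le2\lambda_n\mathbb E\|u'\|\le2\lambda_n\sqrt\theta.
$$
Hence $\lambda\le1+2\|B\|_2\le9\lambda_n/\sqrt\theta\le13\lambda_n\sqrt{\Delta/n}$. ∎
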